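# Limits of Sliced Rényi Pufferfish Learning: Order-Optimal Noise for Clipped SGD and Dimension-Free Convex Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much utility Sliced Rényi Pufferfish Privacy (SRPP) can gain over unsliced privacy in learning. We take the uniform slice profile in $\mathbb R^d$, a fixed order and budget, and secrets that change at most a fraction $r\le 1/2$ of each batch. For the last iterate of $T\ge2$ steps of SGD with constant step size and clipping norm $C$, the closed-form accountant of Zhang and Vorobeychik prescribes noise variance of order $TC^2r^2$. We prove that the least variance sufficient in the worst case is of order $TC^2\min\{r^2,1/d\}$ for arbitrary losses. It is of order $TC^2\min\{r^2,r^2T/d,r/d\}$ for convex $C$-Lipschitz losses that are smooth relative to the step size. Our examples also show that their general accounting theorem fails, by a factor of order $d$, when its caps are tightened along the slice directions. Finally, we consider convex 1-Lipschitz empirical risk minimization against the unit ball, with secrets that change a fraction $r$ of the dataset. We construct a mechanism with excess risk $O(r\log^8(1/r))$ in every dimension and show that $\Omega(r)$ is necessary. This mechanism is not claimed to be efficient.

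## 1 Introduction

Differential Privacy (DP) [2] and Rényi DP [3] hide the contribution of one record. Pufferfish Privacy [4] and Rényi Pufferfish Privacy (RPP) [5] hide general secrets, which are linked to the dataset by a family of priors. In high dimensions, learning under such guarantees is costly. Under approximate DP with small $\delta$, convex empirical risk minimization (ERM) on $n$ records incurs worst-case excess risk at least of order $\min\{1,\sqrt d/n\}$ [7].

Zhang and Vorobeychik [1] introduced *Sliced* RPP (SRPP), which measures leakage through one-dimensional projections of the output. Their SRPP-SGD scheme follows DP-SGD [6] and accounts for privacy through *History-Uniform Caps* (HUC). The caps are computed from a *discrepancy cap*, which bounds how many records of a batch the secret can change.

This framework offers two possible savings in noise variance. If the secret changes a fraction $r$ of a batch, the discrepancy cap saves a factor $r^2$. A random slice sees a fraction $1/d$ of a squared shift, so slicing might save a further factor $1/d$. For a single Gaussian shift the two savings multiply. The closed-form SGD calibration in [1] uses only the first, while the general HUC theorem in [1] would give both. Two questions therefore arise: (i) *how much noise does SRPP-SGD need?* and (ii) *how accurately can any SRPP mechanism learn?*

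**Contributions.** For the uniform slice profile, $r\le1/2$, and a fixed order and budget, we answer the first question up to constants. We answer the second, for convex ERM, up to logarithms.

- **(i) Order-optimal accounting (Sec. 3).** For the last iterate of constant-step SGD with $T\ge2$, the worst-case variance is as follows.

| Calibration | Order of $\sigma^2/(TC^2)$ |
|---|---|
| Closed-form HUC [1] | $r^2$ |
| Optimal, arbitrary losses | $\min\{r^2,\ 1/d\}$ |
| Optimal, convex $C$-Lipschitz losses, smooth relative to the step size | $\min\{r^2,\ r^2T/d,\ r/d\}$ |

- **(ii) Dimension-free convex learning (Sec. 4).** For convex 1-Lipschitz losses, with $r$ the fraction of the dataset that can change, the minimax excess empirical risk against the unit ball lies between $\Omega(r)$ and $O(r\log^8(1/r))$, uniformly in $d$.

For (i), arbitrary losses allow either saving, but only the better of the two. The upper bounds compare SGD with a process whose gradient component along the slice has been deleted. The lower bounds are explicit full-batch examples, and one of them refutes the general HUC theorem of [1] (Sec. 3.3).

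For (ii), the main noise term lies inside the set of near-minimizers, where it costs little risk. Its shape comes from an optimal design problem of logarithmic effective dimension. All proofs are in the appendix.

### 1.1 Related Work

**Privacy from Slicing.** Rakotomamonjy and Ralaivola [8] and Greenewald et al. [9] release noisy random projections of the data, and [9] proves a gain of order $1/d$ in Rényi cost per projection. These releases are linear and happen once. In SGD, information stored in other directions can flow back into the slice, and this feedback determines our rates. Recent work on Pufferfish composition [10] and RPP calibration [11] concerns unsliced notions. We know of no earlier lower bound for SRPP-SGD.

**Last-Iterate Privacy.** Our convex upper bound borrows the stability coupling of Hardt et al. [12] and the idea of spreading a shift over a final window from privacy amplification by iteration [13, 14]. Annamalai [15] shows that a nonconvex loss can use the other records to write the outcome of a test into the last iterate. Our nonconvex example follows that idea, but its record of the test must survive a random projection.

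**Dimension-Free Private ERM.** Under DP, dimension-free rates need extra structure, such as gradients that concentrate in few directions [16]. We impose none. Our design criterion is a relative of D-optimal design [17] and of elementary symmetric polynomial design [18], and our leverage bound is the Kiefer–Wolfowitz argument [17].

## 2 Preliminaries: Sliced Rényi Pufferfish Privacy

In this section, we recall SRPP and SRPP-SGD. We write $\lesssim$ and $\asymp$ for bounds up to absolute constants, with subscripts showing any dependence on parameters. Vector norms are Euclidean.

A *Pufferfish scenario* $(\mathcal S,\mathcal Q,\Theta)$ consists of secrets, protected pairs of secrets, and priors on (secret, dataset) pairs. A *slice profile* is a probability measure $\omega$ on the unit sphere. For a law $P$ on $\mathbb R^d$, let $P_u$ be its image under $\langle\cdot,u\rangle$. For $\alpha>1$, put $\mathtt I_\alpha(P,Q)=\int p^\alpha q^{1-\alpha}$, so that the Rényi divergence is $\mathtt D_\alpha=\frac1{\alpha-1}\log\mathtt I_\alpha$.

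**Definition 2.1 (SRPP [1]).** Let
$$\mathtt{AveSD}(P\|Q)=\mathbb E_{u\sim\omega}\mathtt D_\alpha(P_u\|Q_u),\qquad \mathtt{JSD}(P\|Q)=\tfrac1{\alpha-1}\log\mathbb E_{u\sim\omega}\mathtt I_\alpha(P_u,Q_u).$$
A mechanism is $(\alpha,\epsilon,\omega)$-*Ave-SRPP* (resp. *Joint-SRPP*) if $\mathtt{AveSD}\le\epsilon$ (resp. $\mathtt{JSD}\le\epsilon$) between its output laws given the two secrets, for every prior and every protected pair of positive probability.

One has $\mathtt{AveSD}\le\mathtt{JSD}\le\mathtt D_\alpha$ [1]. We prove privacy guarantees for Joint-SRPP and lower bounds for Ave-SRPP, so each result covers both notions.

**Definition 2.2 (Spread profile).** A profile is *spread* if, for all unit vectors $v$ and integers $j\ge1$,
$$\mathbb E\langle u,v\rangle^2=1/d,\qquad \mathbb E\langle u,v\rangle^{2j}\le(2j-1)!!/d^j .$$

The uniform profile is spread. So is the finite *sign profile*, which is uniform on $\{\pm d^{-1/2}\}^d$.

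**SRPP-SGD.** From a fixed $\xi_0$ and with step size $\kappa$, the algorithm iterates
$$\xi_t=\xi_{t-1}-\kappa(\bar g_t+N_t),\qquad N_t\sim\mathcal N(0,\sigma^2I_d),\tag{1}$$
and releases $\xi_T$. Here $\bar g_t$ averages $B$ per-example gradients, each clipped to norm $C$. Batches are drawn independently of the data and the noise.

**Discrepancy cap.** An *instance* consists of a loss, a scenario and a batch rule. It has *cap* $K$ if, for every prior and protected pair, the two dataset laws have a coupling under which every batch almost surely contains at most $K$ differing records. Set
$$r=K/B,\qquad A=C\sqrt T/\sigma,\qquad \mu=rA .$$
For update (1), the closed-form cap of [1, Prop. 5.1] gives the budget $2\alpha\mu^2$. This is also the unsliced bound from Rényi composition [3].

**Threat model.** A trusted curator releases one vector in $\mathbb R^d$, and leakage is measured as in Definition 2.1. Our guarantees are SRPP guarantees and should not be read as unsliced ones.

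## 3 Order-Optimal Accounting for SRPP-SGD

In this section, we fix a spread profile, $\alpha>1$, $T\ge2$ and integers $1\le K\le B/2$. The parameters $d,C,\sigma,\kappa$ are arbitrary, and $c_\alpha>0$ denotes a sufficiently small constant.

### 3.1 Arbitrary Losses

**Theorem 3.1.** Let
$$\Lambda=\min\Big\{\mu^2,\ \frac{A^2}d,\ \frac{\mu^2(1+A^2)}d\Big\}.$$

(i) If $\Lambda\le c_\alpha$, every instance with cap $K$ has $\mathtt{JSD}\lesssim_\alpha\Lambda$.

(ii) Some full-batch instance with cap $K$, a smooth loss and two deterministic datasets has $\mathtt{AveSD}\gtrsim\Lambda$.

Theorem 3.1 identifies three regimes. The first term is the unsliced cost. The second uses slicing alone, and its proof applies to any two datasets. The third is the cost $\mu^2/d$ of a linear loss, inflated by a feedback factor $1+A^2$.

The second regime also shows how weak a sliced guarantee can be. For a linear loss with $r=1/2$, the sliced cost is of order $A^2/d$, while the released vector can have Rényi divergence $\alpha A^2/8$.

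### 3.2 Convex Losses

Call an instance *convex* if every per-example loss is convex and $C$-Lipschitz, with a $(2/\kappa)$-Lipschitz gradient.

**Theorem 3.2.** Let $\Lambda_{\rm cvx}=\min\{\mu^2,\ \mu^2T/d,\ \mu A/d\}$.

(i) If $\Lambda_{\rm cvx}\le c_\alpha$, every convex instance with cap $K$ has $\mathtt{JSD}\lesssim_\alpha\Lambda_{\rm cvx}$.

(ii) Some full-batch convex instance with cap $K$ and two deterministic datasets has
$$\mathtt{AveSD}\ge\tfrac1{12}\log\Big(1+\tfrac1{324}\min\{\mu^2,\ \mu^2T/d,\ (\mu A/d)^2\}\Big).$$

The two bounds differ for small budgets, but they reach a constant at the same noise level. Let $\sigma_\star^2$ be the infimum of the variances at which all instances with cap $K$ are $(\alpha,\epsilon,\omega)$-SRPP, in either sense. Define $\sigma^2_{\star,\rm cvx}$ likewise for convex instances. Solving the bounds of both theorems for $\sigma$ gives the following.

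**Corollary 3.3.** For $0<\epsilon\le1$,
$$\sigma_\star^2\asymp_\alpha TC^2\min\Big\{\frac{r^2}\epsilon,\ \frac1{d\epsilon},\ \frac{r^2}{d\epsilon}+\frac r{\sqrt{d\epsilon}}\Big\}.$$
For every fixed $\epsilon>0$,
$$\sigma_\star^2\asymp_{\alpha,\epsilon}TC^2\min\{r^2,1/d\},\qquad \sigma^2_{\star,\rm cvx}\asymp_{\alpha,\epsilon}TC^2\min\{r^2,r^2T/d,r/d\}.$$

Corollary 3.3 limits every accountant that sees only the loss class and the parameters above. It does not rule out further gains from a particular subsampling rule.

### 3.3 Consequence for the HUC Accountant

Take $\kappa=1$ and a finite profile with directions $u_\ell$ and weights $\omega_\ell$. A HUC is any family $h_{t,\ell}$ that bounds the squared shift of update $t$ along $u_\ell$, uniformly over histories. Theorem 5.6 of [1] asserts that any HUC yields the Ave-SRPP budget $\frac\alpha{2\sigma^2}\sum_{t,\ell}\omega_\ell h_{t,\ell}$. It asserts the same for Joint-SRPP with a maximum over $\ell$ in place of the average.

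**Corollary 3.4.** For the sign profile and every $d\ge2$, some convex instance has a valid HUC for which both formulas equal $\alpha/(2d)$, although $\mathtt{AveSD}\ge\frac1{12}\log\frac{325}{324}$.

Thus that theorem is false as stated. The example uses full batches, so it also refutes the subsampling-aware version [1, Thm. 5.7]. The proof in [1] bounds each step given the *full* past, but then composes given only the *projected* past. The closed-form budget $2\alpha\mu^2$ remains valid.

For spread profiles, the error cannot exceed a factor $d$. Indeed $\|v\|^2=d\sum_\ell\omega_\ell\langle v,u_\ell\rangle^2$, so $d$ times the budget of [1, Thm. 5.6] is a valid unsliced budget.

## 4 Dimension-Free Convex Learning

In this section, we allow arbitrary mechanisms and take $\omega$ uniform. Let $F=\frac1n\sum_i\ell(\cdot;x_i)$, with each loss convex and 1-Lipschitz on $\mathbb R^d$. Let $\mathbb B$ be the closed unit ball and $\operatorname{err}(\xi)=F(\xi)-\min_{\mathbb B}F$. We assume that each protected pair of dataset laws has a coupling with at most $K\ge1$ differing records, and that $r=K/n\le1/2$.

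**Design criterion.** For an integer $k<d$ and a matrix $\Sigma\succ0$, define
$$\varphi(\Sigma,\lambda)=\log\det(I+\Sigma/\lambda)+k\log\lambda,\qquad \Phi(\Sigma)=\min_{\lambda>0}\varphi(\Sigma,\lambda).$$
Since $\Phi(c\Sigma)=\Phi(\Sigma)+k\log c$, this criterion scales like a $k$-dimensional log-determinant, whatever $d$ is. For a law $\pi$ on $\mathbb B$, put $\Sigma_\pi=\operatorname{Cov}(\pi)+(r^2/d)I$.

**Algorithm 1 (Sliced design mechanism).** Set $k=\lceil k_0\log(1/r)\rceil$ and $L=k^5$, where $k_0=k_0(\alpha,\epsilon)$ is sufficiently large.

1. If $d\le k$, return a sample from the density proportional to $\exp(-\epsilon F/(4r))$ on $\mathbb B$.
2. Let $\mathcal C=\{\xi\in\mathbb B:\operatorname{err}(\xi)\le8k^8r\}$. Choose a law $\pi$ on $\mathcal C$ that maximizes $\Phi(\Sigma_\pi)$, and let $m$ be its mean.
3. Independently draw $\xi_i\sim\pi$ and $\zeta_i\sim\mathcal N(0,1)$ for $i\le L$, and $W_0,W_1\sim\mathcal N(0,r^2I/d)$. Set
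$$\hat\xi=m+\frac1{2L}\sum_{i=1}^L\Big(1+\frac{\zeta_i}{\sqrt k}\Big)(\xi_i-m)+\frac1{2\sqrt L}\Big(W_0+\frac{W_1}{\sqrt k}\Big).$$
4. With probability $1-r$, return $\hat\xi$. Otherwise return $G/\sqrt{dR}$, for independent $G\sim\mathcal N(0,I)$ and $R\sim\mathrm{Exp}(1)$.

The maximizer exists by compactness, and we fix a measurable choice.

**Theorem 4.1.** Fix $\alpha>1$ and $\epsilon>0$. In the setting above, for every $d\ge1$:

(i) Algorithm 1 is $(\alpha,\epsilon,\omega)$-Joint-SRPP, and on every dataset its output satisfies $\mathbb E\operatorname{err}\lesssim_{\alpha,\epsilon}r\log^8(1/r)$.

(ii) For some loss and some scenario with two secrets, every $(\alpha,\epsilon,\omega)$-Ave-SRPP mechanism has $\mathbb E\operatorname{err}\gtrsim_\epsilon r$ under one of the secrets.

For record-level secrets, Theorem 4.1 gives the rate $1/n$ up to logarithms, compared with $\sqrt d/n$ under approximate DP. The output may leave $\mathbb B$, but its expected distance from $\mathbb B$ is $O(r)$, and the lower bound allows arbitrary outputs.

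The mechanism works because changing $K$ records keeps $\mathcal C$ inside a small dilation of itself. The optimal value of $\Phi$ therefore barely moves. Concavity then forces the two optimal designs to have nearly equal means and variances on all but an $e^{-\Omega(k)}$ fraction of slices. Step 3 makes the slices nearly Gaussian, and the heavy-tailed output of Step 4 covers the exceptions.

## 5 Conclusion

For spread profiles and a fixed order and budget, we determined the order of the noise that constant-step SRPP-SGD needs in the worst case. Feedback between coordinates prevents the savings from slicing and from the discrepancy cap from multiplying in general. For the uniform profile, a different mechanism removes the dimension from convex ERM altogether. We leave open whether that rate can be reached in polynomial time, whether any logarithmic factor is necessary, and the exact small-budget cost of SGD on convex losses.

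## Outline of Appendix

Appendix A collects common tools. Appendix B proves Theorem 3.1. Appendix C proves Theorem 3.2 and Corollary 3.4. Appendix D proves Theorem 4.1.

## A Additional Preliminaries

**Reduction to fixed datasets.** The functional $\mathtt I_\alpha$ is jointly convex and satisfies data processing. A bound on $\mathtt{JSD}$ that holds for each pair of components therefore holds for two mixtures with common weights. In all upper bounds we may thus fix the coupled datasets and the batches.

**Spread profiles.** Expanding the exponential gives $\mathbb E\exp(d\langle u,v\rangle^2/4)\le\sqrt2$ for unit $v$. By Jensen's inequality, for fixed vectors with $\sum_t\|v_t\|^2\le R^2$,
$$\mathbb E_u\exp\Big(\frac d{4R^2}\sum_t\langle u,v_t\rangle^2\Big)\le\sqrt2.\tag{2}$$
The Paley–Zygmund inequality gives
$$\omega\{u:u_1^2\ge1/(2d)\}\ge1/12.\tag{3}$$

**Two lower bounds on divergence.** If laws $P,Q$ on $\mathbb R$ have means $m_P,m_Q$ and standard deviations $\sigma_P,\sigma_Q$, then [19]
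$$\mathtt D_\alpha(P\|Q)\ge\log\Big(1+\frac{(m_P-m_Q)^2}{(\sigma_P+\sigma_Q)^2}\Big).\tag{4}$$
To see this, let $\rho=\int\sqrt{pq}$. Cauchy–Schwarz gives
$$\Big|\int\sqrt{pq}\,(y-m_Q)\Big|=\Big|\int(\sqrt p-\rho\sqrt q)\sqrt q\,(y-m_Q)\Big|\le\sqrt{1-\rho^2}\,\sigma_Q.$$
With the symmetric bound, $\rho|m_P-m_Q|\le\sqrt{1-\rho^2}(\sigma_P+\sigma_Q)$. Now use $\mathtt D_\alpha\ge\mathtt D_{1/2}=-2\log\rho$.

If some test between $P$ and $Q$ has both error probabilities at most $\rho\le1/2$, data processing for the Kullback–Leibler divergence gives
$$\mathtt D_\alpha(P\|Q)\ge\tfrac12\log(1/\rho)-\log2.\tag{5}$$

**Normalization.** Put $a=C/\sigma$ and $w_t=(\xi_t-\xi_0)/(\kappa\sigma)$. Then $A^2=Ta^2$, and (1) becomes
$$w_t=w_{t-1}+b_t(w_{t-1})+G_t,\qquad G_t\sim\mathcal N(0,I),\quad \|b_t\|\le a.\tag{6}$$
The drifts for the two datasets satisfy $\|b_t-b_t'\|\le2ra$ pointwise. This change of variables preserves all sliced divergences.

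**Template for the examples.** Let $\|\nabla U\|\le a/2$ and $0\le\eta\le ra$, and take $n=B$. A record with *potential* $U_i$ has loss $\kappa\sigma^2U_i((\xi-\xi_0)/(\kappa\sigma))$. Give $B-K$ common records the potential $U/(1-r)$. Give the other $K$ records the potential $-\eta\langle w,e_1\rangle/r$ under one secret and $0$ under the other. No gradient is clipped, and the two drifts are
$$-\nabla U+\eta e_1\qquad\text{and}\qquad-\nabla U.\tag{7}$$
If $U$ is convex with a 1-Lipschitz gradient, the instance is convex.

**Lemma A.1.** Let $G_t$ be standard Gaussian vectors, each independent of the past, and let $\beta_t$ be bounded and predictable. Put $V=\sum_t\|\beta_t\|^2$ and $\mathcal Z(\beta)=\exp(\sum_t\langle\beta_t,G_t\rangle-V/2)$. Suppose $\mathbb Ee^{V/v^2}\le2$. If $1\le q\le1/(2v)$, then
$$\mathbb E\mathcal Z(\beta)^{\pm q}\le e^{2q^2v^2},\qquad\|\mathcal Z(\beta)-1\|_q\le8qv.$$

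*Proof.* Write $\mathcal Z=\mathcal Z(\beta)$. For $j=\pm q$ we have $\mathcal Z^j=\mathcal Z(2j\beta)^{1/2}e^{j(2j-1)V/2}$, and $\mathbb E\mathcal Z(2j\beta)=1$. Cauchy–Schwarz and Jensen give
$$\mathbb E\mathcal Z^j\le(\mathbb Ee^{3q^2V})^{1/2}\le2^{3q^2v^2/2}\le e^{2q^2v^2}.$$
Taking the exponents $\pm1/(2v)$ yields $\mathbb Ee^{|\log\mathcal Z|/(2v)}\le4$. Since $2qv\le1$, convexity gives
$$|\mathcal Z-1|\le e^{|\log\mathcal Z|}-1\le2qv\,e^{|\log\mathcal Z|/(2qv)}.$$
Take $L^q$ norms. ∎

## B Proof of Theorem 3.1

### B.1 Upper Bound

**Lemma B.1.** Consider two chains of the form (6) with a common start and arbitrary measurable drifts bounded by $a$. There is $c'_\alpha\in(0,1)$ such that their endpoint laws satisfy the following.

(a) If $A^2/d\le c'_\alpha$, then $\mathtt{JSD}\lesssim_\alpha A^2/d$.

(b) If also $\|b_t-b'_t\|\le2ra$ and $\mu^2\le c'_\alpha$, then $\mathtt{JSD}\lesssim_\alpha\mu^2(1+A^2)/d$.

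*Proof.* **Step 1 (deleting the drift along the slice).** Let $P,P'$ be the path laws, and let $p_u,p'_u$ be the densities of $\langle u,w_T\rangle$. Write $b^\parallel=\langle b,u\rangle u$ and $b^\perp=b-b^\parallel$. Let $P^u,P'^u$ be the path laws with drifts $b_t^\perp$ and $b_t'^\perp$. Under both, $\langle u,w_T\rangle$ has the same Gaussian density $\phi_u$.

Under $\omega\otimes P$ the path is independent of $u$, and $dP^u/dP=\mathcal Z(-b^\parallel)$. Apply (2) conditionally on the path. Lemma A.1 then holds with $v=2A/\sqrt d$, where $u$ is included in the initial $\sigma$-field. The same is true for $P'$.

**Step 2 (proof of (a)).** Let $q=2\alpha-1$. Cauchy–Schwarz and data processing give
$$\begin{aligned}\mathbb E_u\mathtt I_\alpha(p_u,p'_u)&\le\big(\mathbb E_u\mathtt I_{2\alpha}(p_u,\phi_u)\big)^{1/2}\big(\mathbb E_u\mathtt I_{2\alpha-1}(\phi_u,p'_u)\big)^{1/2}\\&\le\big(\mathbb E_{\omega\otimes P}\mathcal Z(-b^\parallel)^{-q}\big)^{1/2}\big(\mathbb E_{\omega\otimes P'}\mathcal Z(-b'^\parallel)^{q}\big)^{1/2}\le e^{8q^2A^2/d}.\end{aligned}$$

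**Step 3 (proof of (b)).** Work under $\omega\otimes P'$. Put $\Delta_t=b_t-b'_t$ and
$$Z_\parallel=\mathcal Z(\Delta^\parallel),\qquad Z_\perp=\mathcal Z(\Delta^\perp),\qquad Z_0=\mathcal Z(-b'^\parallel).$$
By orthogonality, the densities of $P$, $P'^u$ and $P^u$ with respect to $P'$ are $Z_\perp Z_\parallel$, $Z_0$ and $Z_\perp Z_0$. So the signed measure $P-P'-P^u+P'^u$ has density
$$W=Z_\perp(Z_\parallel-1)-(Z_0-1)(Z_\perp-1).$$
Its last two terms have equal slice marginals, which cancel. Hence
$$p_u/p'_u-1=\mathbb E[W\mid u,\langle u,w_T\rangle].$$

Since $\sum_t\|\Delta_t\|^2\le4\mu^2$, Lemma A.1 applies to $Z_\parallel$, $Z_\perp$ and $Z_0$ with $v=4\mu/\sqrt d$, $4\mu$ and $2A/\sqrt d$, respectively. For $q=\max\{\alpha,2\}$, Hölder's inequality gives
$$\|p_u/p'_u-1\|_q\le\|W\|_q\lesssim_\alpha\mu(1+A)/\sqrt d .$$
For $x\ge-1$ we have $(1+x)^\alpha\le1+\alpha x+O_\alpha(x^2+|x|^q)$. Apply this to the centered variable $x=p_u/p'_u-1$, and note that $\mu(1+A)/\sqrt d\le2$. ∎

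We now prove Theorem 3.1(i), taking $c_\alpha\le c'_\alpha$. If $\Lambda=\mu^2$, use the unsliced bound $2\alpha\mu^2$. If $\Lambda=A^2/d$, use (a). Otherwise $\Lambda=\mu^2(1+A^2)/d$, and there are three cases:

- If $A^2/d>c'_\alpha$, then $\mu^2\lesssim_\alpha\Lambda$ and the unsliced bound suffices.
- If $A^2/d\le c'_\alpha<\mu^2$, then $A^2/d\lesssim_\alpha\Lambda$ and (a) suffices.
- In the remaining case (b) applies. ∎

### B.2 Lower Bound

**Step 1 (small $A$).** Take $U=0$ and $\eta=ra$ in (7). Then $\mathtt{AveSD}=\alpha\mu^2/(2d)$, which proves the claim for $A\le96$. From now on, assume $A>96$.

**Step 2 (a threshold amplifier).** Put
$$M=\max\{4,\mu/6\},\qquad \vartheta=M\sqrt T,\qquad\bar\beta=6M/\sqrt T,\qquad\chi(y)=\min\{1,(y/\vartheta-1)_+\}.$$
Note that $\bar\beta=\max\{24a/A,ra\}\le a/2$. For $0\le\beta\le\bar\beta$, consider the scalar chain
$$y_t=y_{t-1}+\beta+\tfrac a4\chi(y_{t-1})+G_{t,1},\qquad y_0=0.$$
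Let $\Gamma^\beta=y_T-\sum_tG_{t,1}\in[0,Ta]$ be its total drift.

The event $\Omega=\{\max_t|\sum_{i\le t}G_{i,1}|\le\vartheta\}$ fails with probability at most $2e^{-M^2/2}<0.001$. On $\Omega$, the chain with $\beta=0$ never exceeds $\vartheta$. The chain with $\beta=\bar\beta$ has $y_t\ge t\bar\beta-\vartheta\ge2\vartheta$ for all $t\ge T/2$. Therefore, on $\Omega$,
$$\Gamma^0=0,\qquad\Gamma^{\bar\beta}\ge\tfrac a4\lfloor T/2\rfloor\ge Ta/12.\tag{8}$$
In particular, $\mathbb E\Gamma^{\bar\beta}-\mathbb E\Gamma^0\ge0.08\,Ta$.

**Step 3 (choosing the two datasets).** Split $[0,\bar\beta]$ into $J=\lceil6M/\mu\rceil$ intervals of length $\eta=\bar\beta/J\le ra$. We have $J=1$ if $\mu\ge24$, and $J\le48/\mu$ otherwise. By telescoping, one interval $[\beta,\beta+\eta]$ satisfies
$$\mathbb E\Gamma^{\beta+\eta}-\mathbb E\Gamma^\beta\gtrsim Ta\min\{\mu,1\}.$$
In both cases $\beta\le a/4$. We may therefore use (7) with $-\nabla U(w)=(\beta+\frac a4\chi(\langle w,e_1\rangle))e_1$.

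**Step 4 (bounded $\Lambda$).** The slice equals $u_1\Gamma+\langle u,\sum_tG_t\rangle$. Under either secret, its standard deviation is at most $\sqrt T(1+|u_1|A)$. Its two means differ by $\gtrsim\sqrt T|u_1|A\min\{\mu,1\}$. By (3) and (4),
$$\mathtt{AveSD}\gtrsim\min\{\mu^2,1\}\min\{A^2/d,1\}\ge\tfrac12\min\{\Lambda,1\}.$$

**Step 5 (large $\Lambda$).** If $\Lambda$ exceeds a large absolute constant, then $\mu\ge24$ and $J=1$. For $u_1^2\ge1/(2d)$, test whether $\operatorname{sgn}(u_1)\langle u,w_T\rangle\ge|u_1|Ta/24$. By (8), both error probabilities are at most
$$2e^{-\mu^2/72}+e^{-u_1^2A^2/1152}\le3e^{-\Lambda/2304}.$$
Now (3) and (5) give $\mathtt{AveSD}\gtrsim\Lambda$. ∎

## C Proofs of Theorem 3.2 and Corollary 3.4

### C.1 Upper Bound

If $\Lambda_{\rm cvx}=\mu^2$, use the unsliced bound. Otherwise, drive the two chains by the same noise. In a convex instance clipping is inactive, and $w\mapsto w+b_t(w)$ is nonexpansive [12]. Hence $\|w_t-w'_t\|\le2rat$.

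**Case $rT\le1$.** Here $\Lambda_{\rm cvx}=\mu^2T/d$. Given the first $T-1$ noise vectors, the two outputs are Gaussians with covariance $I$, and their means differ by at most $2raT$. View them as one-step chains with a common start. Lemma B.1(a) applies with $4\mu^2T$ in place of $A^2$.

**Case $rT>1$.** Here $\Lambda_{\rm cvx}=\mu A/d$. Let $\tau=\lceil rT\rceil\le\min\{T,2rT\}$. Condition on the first $T-\tau$ noise vectors, and let $y,y'$ be the states at that time. The process
$$\tilde w_j=w_{T-\tau+j}-(1-j/\tau)(y-y'),\qquad0\le j\le\tau,$$
starts at $y'$ and ends at $w_T$. Its drift has norm at most $a+2raT/\tau\le3a$. Lemma B.1(a) applies to $\tilde w$ and the remainder of $w'$, with $9\tau a^2\le18\mu A$ in place of $A^2$.

In both cases, joint convexity removes the conditioning. ∎

### C.2 Lower Bound

Let $\vartheta=\min\{1,a/(2\sqrt d)\}$, and let $h$ be the Huber function with $h'(z)=\max\{-\vartheta,\min\{\vartheta,z\}\}$. In (7), take $U(w)=\sum_{j\ge2}h(\langle w,e_j\rangle)$ and $\eta=ra$. The instance is convex, and its coordinates evolve independently.

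Each coordinate other than the first follows $z_t=z_{t-1}-h'(z_{t-1})+\mathcal N(0,1)$. For $x,y\ge0$,
$$\cosh((x-y)_+)\le\cosh(x-y)\le e^{-y}\cosh x+\sinh y.$$
So $V_t=\mathbb E\cosh(\vartheta z_t)$ satisfies $V_0=1$ and
$$V_t\le e^{-\vartheta^2/2}V_{t-1}+e^{\vartheta^2/2}\sinh(\vartheta^2).$$
With $x=e^{\vartheta^2/2}\le\sqrt e$, the fixed point of this recursion is $(1+x+x^2+x^3)/2<5$. Thus $V_t\le5$, and $\mathbb Ez_T^2\le8/\vartheta^2\le8+32d/a^2$.

A slice therefore has variance at most $u_1^2T+8+32d/a^2$ under either secret. Its two means differ by $|u_1|\mu\sqrt T$. For $u_1^2\ge1/(2d)$, the ratio in (4) is at least
$$\frac{\mu^2}{4(1+16d/T+64d^2/A^2)}\ge\frac1{324}\min\{\mu^2,\ \mu^2T/d,\ (\mu A/d)^2\}.$$
Conclude with (3). ∎

### C.3 Proof of Corollary 3.4

Use the instance of App. C.2 with $K=1$, $B=T=d$, $C=\sqrt d$ and $\sigma=\kappa=1$. Then $A=d$ and $\mu=1$, so Theorem 3.2(ii) gives the stated lower bound.

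At every history, the two updates differ by $d^{-1/2}e_1$. Hence $h_{t,\ell}=d^{-2}$ is a valid HUC for the sign profile. Both formulas give $\frac\alpha2\cdot d\cdot d^{-2}=\alpha/(2d)$. ∎

## D Proof of Theorem 4.1

We use three published results.

- **Gibbs measures [20].** If $f$ is convex on a convex body in $\mathbb R^d$, then $\mathbb Ef-\min f\le d\tau$ under the density proportional to $e^{-f/\tau}$ on that body.
- **Hanson–Wright [21].** For $g\sim\mathcal N(0,I)$, symmetric $M$ and $k\ge1$, we have $|g^\top Mg-\operatorname{tr}M|\lesssim k\|M\|_F$ except with probability $2e^{-k}$.
- **Gaussian coupling** ([22, Thm. 1.1] with Strassen's theorem). Let $S$ be a sum of independent centered real variables, each bounded by $\tau$. For each $x>0$, it can be coupled with a centered Gaussian $G$ of the same variance so that $\Pr(|S-G|>x)\le c_0e^{-x/(c_0\tau)}$, where $c_0$ is absolute.

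Fix two datasets that differ in at most $K$ records, with risks $F_0,F_1$. The difference $F_0-F_1$ is $2r$-Lipschitz, so its oscillation on $\mathbb B$ is at most $4r$.

If $d\le k$, the two output densities have ratio at most $e^\epsilon$, and $\mathbb E\operatorname{err}\le4rk/\epsilon$. This proves (i) in that case. In App. D.1–D.3 we assume $d>k$.

Call a quantity *negligible* if it is $O(e^{-ck})$ for an absolute $c>0$. Since $1/r\le e^{k/k_0}$, multiplication by fixed powers of $k$ and $1/r$ preserves negligibility once $k_0$ is large.

### D.1 Stability of the Design

Let $D(\Sigma,\lambda)=\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}$. As a function of $\log\lambda$, $\varphi$ has derivative $k-D$, and $D$ decreases strictly from $d$ to $0$. The minimizer $\lambda(\Sigma)$ is therefore the unique solution of $D=k$.

Write $H(\Sigma)=\Sigma+\lambda(\Sigma)I$. The function $\Phi$ is increasing in the semidefinite order, and the envelope theorem gives $\nabla\Phi=H^{-1}$.

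**Lemma D.1 (leverage).** For the optimal $\pi$ and every $\xi\in\mathcal C$, we have $\|H(\Sigma_\pi)^{-1/2}(\xi-m)\|^2\le k$.

*Proof.* Moving mass $t$ from $\pi$ to $\xi$ changes $\Sigma_\pi$ by $t((\xi-m)(\xi-m)^\top-\operatorname{Cov}\pi)+O(t^2)$. Optimality gives $(\xi-m)^\top H^{-1}(\xi-m)\le\operatorname{tr}(H^{-1}\operatorname{Cov}\pi)\le k$. ∎

Let $\mathcal C_i,\pi_i,m_i,\Sigma_i$ belong to dataset $i\in\{0,1\}$. Put $\delta=k^{-7/2}$ and
$$\bar\Sigma=\Sigma_{(\pi_0+\pi_1)/2},\quad\bar\lambda=\lambda(\bar\Sigma),\quad\bar H=H(\bar\Sigma),\quad E_i=\bar H^{-1/2}(\Sigma_i-\bar\Sigma)\bar H^{-1/2}.$$

**Lemma D.2 (stability).** For $i=0,1$,
$$\|\bar H^{-1/2}(m_0-m_1)\|\le2\delta,\qquad\|E_i\|_F\lesssim\delta,\qquad\bar\lambda|\operatorname{tr}(\bar H^{-1}E_i)|\lesssim\delta\sqrt k.$$

*Proof.* **Step 1 (dilation).** Let $\xi^*$ minimize $F_i$ on $\mathbb B$. Every point of $\mathcal C_0\cup\mathcal C_1$ has $F_i$-error at most $8k^8r+4r$. By convexity,
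$$\mathcal C_0\cup\mathcal C_1\subseteq\xi^*+c(\mathcal C_i-\xi^*),\qquad c=1+k^{-8}/2.$$
Shrinking $(\pi_0+\pi_1)/2$ toward $\xi^*$ by the factor $1/c$ gives a law $\tilde\pi$ on $\mathcal C_i$ with $\bar\Sigma\preceq c^2\Sigma_{\tilde\pi}$. Hence
$$\Phi(\bar\Sigma)\le\Phi(\Sigma_i)+2k\log c\le\Phi(\Sigma_i)+\delta^2.$$

**Step 2 (concavity).** Let $\gamma_i=\varphi(\Sigma_i,\bar\lambda)-\Phi(\Sigma_i)\ge0$. By Step 1,
$$\log\det(I+E_i)=\varphi(\Sigma_i,\bar\lambda)-\Phi(\bar\Sigma)\ge\gamma_i-\delta^2.$$
Also $\Sigma_0+\Sigma_1-2\bar\Sigma=-\frac12(m_0-m_1)(m_0-m_1)^\top$. With $\psi(x)=x-\log(1+x)$, summing over $i$ gives
$$\sum_{i=0,1}\big(\operatorname{tr}\psi(E_i)+\gamma_i\big)+\tfrac12\|\bar H^{-1/2}(m_0-m_1)\|^2\le2\delta^2.$$
Since $\psi(x)\ge\frac14\min\{x^2,|x|\}$ and $\delta$ is small, the first two claims follow. We also get $\gamma_i\le2\delta^2$.

**Step 3 (the trace).** Let $D_i=D(\Sigma_i,\bar\lambda)$. Integrate the derivative of $\varphi(\Sigma_i,\cdot)$ from $\lambda(\Sigma_i)$ to $\bar\lambda$. Since $|\partial D/\partial\log\lambda|\le D$,
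$$\gamma_i\ge\int_k^{D_i}\frac{x-k}x\,dx=k\,\psi(D_i/k-1).$$
Thus $|D_i-k|\lesssim\delta\sqrt k$. Finally, because $\bar\lambda\bar H^{-1}\preceq I$,
$$D_i-k=\bar\lambda\operatorname{tr}\big(\bar H^{-1}(I-(I+E_i)^{-1})\big)=\bar\lambda\operatorname{tr}(\bar H^{-1}E_i)+O(\|E_i\|_F^2).\qquad∎$$

### D.2 From Matrices to Slices

**Lemma D.3.** Fix $\Sigma\succ0$, a vector $v$ and a symmetric matrix $E$. Let $\lambda=\lambda(\Sigma)$, $H=H(\Sigma)$, $g\sim\mathcal N(0,I)$ and $s=g^\top\Sigma g$. Except with negligible probability,
$$\langle g,v\rangle^2\lesssim s\,\|H^{-1/2}v\|^2,\qquad|g^\top H^{1/2}EH^{1/2}g|\lesssim s\Big(\|E\|_F+\frac{\lambda|\operatorname{tr}(H^{-1}E)|}k\Big).$$

*Proof.* Rescale so that $\lambda=1$. The eigenvalues $x_j$ of $\Sigma$ then satisfy $\sum_jx_j/(1+x_j)=k$. Hence
$$\mathbb Ee^{-s/2}=\prod_j(1+x_j)^{-1/2}\le e^{-k/2},$$
so $s\ge k/2$ except with probability $e^{-k/4}$.

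Write $H^{1/2}g=y+z$, where $y$ is the component in the eigenspaces with $x_j\ge1$. Then $\|y\|^2\le2s$, and $z$ is a centered Gaussian with covariance $M\preceq2I$.

For $v'=H^{-1/2}v$, we have $\langle z,v'\rangle^2\le2k\|v'\|^2$ except with negligible probability. Since $\langle g,v\rangle=\langle y+z,v'\rangle$ and $k\le2s$, the first claim follows.

For the second claim, apply Hanson–Wright to $z^\top Ez$ and $z^\top E^2z$. Except with negligible probability,
$$|z^\top Ez-\operatorname{tr}(ME)|\lesssim k\|E\|_F,\qquad\|Ez\|^2\lesssim k\|E\|_F^2.$$
The eigenvalues of $M-H^{-1}$ are $-1/(1+x_j)$ when $x_j\ge1$, and $1+x_j-1/(1+x_j)$ otherwise. In both cases the square is at most $8x_j/(1+x_j)$. Therefore
$$|\operatorname{tr}(ME)|\le|\operatorname{tr}(H^{-1}E)|+\sqrt{8k}\,\|E\|_F.$$
Expand $(y+z)^\top E(y+z)$ and use $\|y\|^2\le2s$ and $k\le2s$. ∎

### D.3 Proof of Part (i)

Divergences are invariant under scaling, so we may slice along $g\sim\mathcal N(0,I)$ in place of $u=g/\|g\|$.

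**Step 1 (conditionally Gaussian slices).** Consider one dataset, and put $s=g^\top\Sigma_\pi g$ and $Y_j=\langle g,\xi_j-m\rangle$. Given $g$, the points $\xi_j$ and $W_0$, the slice $\langle g,\hat\xi\rangle$ has law
$$\mathsf N=\mathcal N\Big(\langle g,m\rangle+\frac X{2\sqrt L},\ \frac V{4Lk}\Big),$$
where
$$X=\frac1{\sqrt L}\sum_jY_j+\langle g,W_0\rangle,\qquad V=\frac1L\sum_jY_j^2+\frac{r^2\|g\|^2}d.$$
Given $g$, we have $\mathbb EX=0$ and $\mathbb EX^2=\mathbb EV=s$.

**Step 2 (coupling with a Gaussian).** We claim that, for all $g$ outside a negligible set, there is a coupling with $Z\sim\mathcal N(0,1)$ such that, except with negligible probability,
$$|X-\sqrt sZ|\lesssim\sqrt s/k,\qquad|V-s|\lesssim s/k,\qquad|Z|\le\sqrt k.\tag{9}$$

By Lemmas D.1 and D.3, there is an absolute $c_1$ such that $Y_1^2>c_1ks$ has negligible probability over $(g,\xi_1)$. Since $\mathbb EY_1^4\le48$, Cauchy–Schwarz shows that
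$$\eta(g)=\mathbb E\big[Y_1^2\,\mathbf 1\{Y_1^2>c_1ks\}\mid g\big]$$
has negligible mean. Since $d>k$, we also have $s\ge r^2\|g\|^2/d\ge r^2/2$ outside a negligible set. By Markov's inequality, $\eta(g)/s$ is negligible outside a negligible set of $g$.

Fix such a $g$, and let $\tilde Y_j=Y_j\mathbf 1\{Y_j^2\le c_1ks\}$. Except with negligible probability, $\tilde Y_j=Y_j$ for all $j\le L$. Truncation changes the mean by a negligible multiple of $\sqrt s$. It changes the second moment and the variance by negligible multiples of $s$.

By Hoeffding's inequality, $\frac1L\sum_j\tilde Y_j^2$ is within $c_1ks\sqrt{k/L}=c_1s/k$ of its mean, except with probability $2e^{-2k}$. This gives the bound on $V$.

Next apply the Gaussian coupling with $\tau=2\sqrt{c_1ks}$ and $x=k\tau$. Except with negligible probability, $L^{-1/2}\sum_j(\tilde Y_j-\mathbb E\tilde Y_j)$ is within $k\tau/\sqrt L\lesssim\sqrt s/k$ of a centered Gaussian of the same variance. Add the independent Gaussian $\langle g,W_0\rangle$, and normalize the sum to obtain $Z$. The variance of the sum differs from $s$ by a negligible multiple of $s$. Together with the Gaussian tail bound, this proves (9).

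**Step 3 (comparing the datasets).** Let $s_i=g^\top\Sigma_ig$ and $\bar s=g^\top\bar\Sigma g$. By Lemmas D.2 and D.3, outside a negligible set of $g$,
$$s_i=(1+O(\delta))\bar s,\qquad|\langle g,m_0-m_1\rangle|\lesssim\delta\sqrt{\bar s}.$$
Couple the two runs through the same $Z$, and couple them arbitrarily for exceptional $g$. Let $\Omega$ be the event that these bounds and both copies of (9) hold. Its complement has negligible probability.

On $\Omega$, the variances of $\mathsf N_0$ and $\mathsf N_1$ have ratio $1+O(1/k)$. In units of either standard deviation, their means differ by
$$\lesssim\delta\sqrt{Lk}+\sqrt k\,(1/k+\delta\sqrt k)\lesssim k^{-1/2}.$$
For Gaussians with means $b_i$ and variances $v_i$, if $v_\alpha=\alpha v_1+(1-\alpha)v_0>0$, then
$$\mathtt I_\alpha=v_0^{(1-\alpha)/2}v_1^{\alpha/2}v_\alpha^{-1/2}\exp\Big(\frac{\alpha(\alpha-1)(b_0-b_1)^2}{2v_\alpha}\Big).$$
Thus $\mathtt I_\alpha(\mathsf N_0,\mathsf N_1)\le1+O_\alpha(1/k)$ on $\Omega$.

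**Step 4 (the exceptional event).** Let $\nu$ be the slice of the alternative output in Step 4 of the algorithm. By joint convexity, the two output laws satisfy
$$e^{(\alpha-1)\mathtt{JSD}}\le\mathbb E\,\mathtt I_\alpha\big((1-r)\mathsf N_0+r\nu,\ (1-r)\mathsf N_1+r\nu\big).$$
On $\Omega$, convexity bounds the integrand by $1+O_\alpha(1/k)$. Everywhere, it is at most $r^{1-\alpha}\mathtt I_\alpha(\mathsf N_0,\nu)$.

Rescale the slice by $\sqrt d/\|g\|$. Then $\nu$ has the Student density $(2+x^2)^{-3/2}$, and $\mathsf N_0$ becomes $\mathcal N(b,v)$ with $v\ge r^2/(4Lk)$. The direction $u$ is independent of the points $\xi_j$ and of $W_0$. By Definition 2.2, each moment of $b$ and $v$ is therefore bounded by a constant depending only on its order. Moreover,
$$\mathtt I_\alpha(\mathsf N_0,\nu)\le v^{-(\alpha-1)/2}\,\mathbb E_{x\sim\mathcal N(b,v)}(2+x^2)^{3(\alpha-1)/2}.$$
So $\mathtt I_\alpha(\mathsf N_0,\nu)$ has $L^2$ norm $\lesssim_\alpha(k^3/r)^{\alpha-1}$. By Cauchy–Schwarz,
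$$e^{(\alpha-1)\mathtt{JSD}}\le1+O_\alpha(1/k)+O_\alpha\big((k^3/r^2)^{\alpha-1}\Pr(\Omega^c)^{1/2}\big).$$
For large $k_0(\alpha,\epsilon)$, the right side is at most $1+(\alpha-1)\epsilon$. This proves privacy.

**Step 5 (utility).** Clip each $\zeta_j$ to $[-\sqrt k,\sqrt k]$ and drop $W_0,W_1$. The resulting point is a convex combination of $m$ and the $\xi_j$, so it lies in the convex set $\mathcal C$. These changes move $\hat\xi$ by $O(e^{-k/2}+r)=O(r)$ in expectation.

The alternative output has expected norm at most $\sqrt\pi$ and is used with probability $r$. Hence the output is within expected distance $O(r)$ of $\mathcal C$. Since $F$ is 1-Lipschitz, $\mathbb E\operatorname{err}\le8k^8r+O(r)$. ∎

### D.4 Proof of Part (ii)

Under the secret $\pm$, give $K$ records the loss $\|\xi\mp e_1\|$ and the others the zero loss. Then $\operatorname{err}(\xi)=r\|\xi\mp e_1\|$. Suppose that a mechanism with output $\xi$ has $\mathbb E\operatorname{err}\le\eta r$ under both secrets, where $0<\eta\le1/136$. Then
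$$\mathbb E_u\big[\mathbb E_+|\langle u,\xi-e_1\rangle|+\mathbb E_-|\langle u,\xi+e_1\rangle|\big]\le2\eta/\sqrt d.$$
By Markov's inequality and (3), on a set of slices of measure at least $1/24$, the bracket is at most $48\eta/\sqrt d$ and $u_1^2\ge1/(2d)$. On these slices, the sign of $u_1\langle u,\xi\rangle$ identifies the secret with error probability at most $68\eta$. By (5),
$$\epsilon\ge\frac1{24}\Big(\frac12\log\frac1{68\eta}-\log2\Big).$$
Therefore $\eta\ge e^{-48\epsilon}/272$. ∎
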